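\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Elementary Proof of the Chaaban--Sezgin Capacity Theorem for a Gaussian MAC Interfering with a P2P Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 2-user Gaussian multiple access channel (MAC) and a point-to-point link that interfere with each other are studied. Chaaban and Sezgin determined the capacity region when, with unit direct gains and unit noise, all cross gains have magnitude at least one and the point-to-point receiver collects at least as much total power as the MAC receiver. We give a short proof of this theorem from first principles. One Gaussian likelihood ratio yields both the outer and the inner bound, and strong interference enters the converse through the convexity of nearest-neighbor cells. Neither entropy, nor typicality, nor a MAC coding theorem is used. The three very strong interference results of the same authors follow, under their original conditions, by adding rate constraints.
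\end{abstract}

\begin{IEEEkeywords}
Gaussian MAC, strong interference, nearest-neighbor decoding, likelihood ratio.
\end{IEEEkeywords}

\section{Introduction}
In a multiple access channel (MAC), one receiver has to recover the messages of several independent users. Its capacity region is due to \cite{Ahlswede,Liao}. In the Gaussian case, the usual proof combines typicality decoding with Fano's inequality, single-letterization and the maximum entropy property \cite{ElGamalKim}.

In an interference channel (IC), each receiver also hears a user whose message it does not need. The Gaussian IC was solved for very strong interference in \cite{Carleial} and for strong interference in \cite{Sato,HanKobayashi}. A converse based on mutual information was given for the discrete channel in \cite{CostaElGamal}, and a short derivation of the Gaussian corner points appears in \cite{Rioul}.

Chaaban and Sezgin \cite{CS} placed a point-to-point (P2P) link next to a 2-user MAC and named the network the PIMAC. Their main result, Theorem \ref{Main} below, gives its capacity region under strong interference and a condition on the total received powers. Their converse applies Sato's argument three times: one receiver builds a less noisy copy of the other receiver's output, and the MAC converse is then invoked. Their inner bound invokes MAC achievability at both receivers. The same method is used for two interfering MACs in \cite{CSBP}. One-sided interference is treated with information inequalities in \cite{Zhu}, and general networks are treated in \cite{Farsani}.

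We prove the theorem of \cite{CS}, together with its outer and inner bounds, without quoting any result from information theory. All rate constraints are handled at once through a single ratio $\Lambda$ of two Gaussian densities. For a random code, $\Lambda$ bounds the conditional probability of an error. For an arbitrary code, its integral over the event of correct decoding is at most one. These two facts replace the two halves of the MAC theorem. The simulation of one receiver by the other is replaced by a property of a single codebook: a correct nearest-neighbor decision stays correct when the noise vector is shortened. Besides the optimality of maximum likelihood decisions, the tools are the Markov and Cauchy--Schwarz inequalities and the weak law of large numbers.

These devices have a history, and our contribution is to combine them into a short complete proof. Recovering the desired messages first and the interferer last is the idea of \cite{Sato,HanKobayashi}. Our achievability step is a random coding union bound \cite{PPV}, whose MAC form is given in \cite{YKE}. Integrating a reference density over decoding sets is the change of measure behind \cite{VerduHan,PPV}. Han and Yagi \cite{HanYagi} recently used it to obtain the Gaussian MAC region without Fano's inequality. They prove a strong converse and control fluctuations by a subspace decomposition, whereas one expectation suffices for our purpose. The convexity of nearest-neighbor cells is classical; see \cite{Loyka} for finer results on how their error rates depend on the noise level.

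Section \ref{Model} fixes the notation. Section \ref{Bounds} states the two bounds and introduces the likelihood ratio. Section \ref{Strong} deduces the capacity results, and Section \ref{Conclusion} concludes. The two bounds are proved in the appendices. Lemmas and theorems carry the same numbers as in \cite{CS}. The separate sum capacity bound given there for weak interference is not treated.

\section{System Model}
\label{Model}
Over a block of $n$ channel uses, receiver $j\in\{1,2\}$ observes
\begin{align}
Y_j=h_{1j}X_1+h_{2j}X_2+h_{3j}X_3+Z_j\in\mathbb{R}^n,
\end{align}
where $Z_j\sim\mathcal{N}(0,I_n)$ is independent of the messages. The direct gains are $h_{11}=h_{21}=h_{32}=1$, and the cross gains $h_{12},h_{22},h_{31}$ are real. Transmitter 3 is the \emph{interferer} of receiver 1, and transmitters 1 and 2 are the interferers of receiver 2.

Logarithms are natural and rates are in nats. The messages $M_1,M_2,M_3$ are independent, and $M_i$ is uniform on $\{1,\dots,N_i\}$ with $N_i=\lceil e^{nR_i}\rceil$. Transmitter $i$ sends $X_i=x_i(M_i)$, subject to $\E\|X_i\|^2\leq nP_i$. The codes that we construct obey this limit codeword by codeword, so the results also hold under that stricter constraint.

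The decoder $g_1(Y_1)$ estimates $(M_1,M_2)$ and the decoder $g_2(Y_2)$ estimates $M_3$. We write $\epsilon$ for the probability that at least one of them is wrong. A triple $R=(R_1,R_2,R_3)$ is achievable if $\epsilon\to0$ as $n\to\infty$ for some sequence of codes. The capacity region $\C$ is the closure of the set of such triples.

\section{Outer and Inner Bounds}
\label{Bounds}
All regions in this paper are described by one family of inequalities.

\begin{definition}
For $\T\subseteq\{1,2,3\}$ and $j\in\{1,2\}$, let $R_\T=\sum_{i\in\T}R_i$ and $S_{\T,j}=\sum_{i\in\T}h_{ij}^2P_i$. The \emph{constraint} $(\T,j)$ is
\begin{align}
R_\T\leq\tfrac12\log(1+S_{\T,j}).
\end{align}
It is \emph{admissible} if $\T$ contains no interferer of receiver $j$, or if it contains exactly one, say $k$, and $h_{kj}^2\geq1$.
\end{definition}

There are fourteen constraints with $\T\neq\emptyset$. Let $\underline{\C}$ be the set of $R\in\mathbb{R}_+^3$ that satisfy all of them, and let $\overline{\C}$ be the set of $R\in\mathbb{R}_+^3$ that satisfy the admissible ones.

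These are the regions of \cite{CS}. To see this, write $\C^M(\mathcal{A},j)$ for the system of constraints $(\T,j)$ with $\T\subseteq\mathcal{A}$. Then $\underline{\C}$ is given by $\C^M(\{1,2,3\},1)$ and $\C^M(\{1,2,3\},2)$, while the admissible constraints are
\begin{align*}
&\C^M(\{1,2\},1),\ \C^M(\{3\},2) &&\text{always},\\
&\C^M(\{k,3\},2) &&\text{if } h_{k2}^2\geq1,\ k\in\{1,2\},\\
&\C^M(\{1,2,3\},1) &&\text{if } h_{31}^2\geq1.
\end{align*}

Both bounds come from the following quantity. Fix $(\T,j)$ and put
\begin{align*}
Z=Z_j,\qquad V=\sum_{i\in\T}h_{ij}X_i+Z,\qquad N_\T=\prod_{i\in\T}N_i.
\end{align*}
With $\varphi_s$ denoting the density of $\mathcal{N}(0,sI_n)$, define
\begin{align}
\Lambda_s=N_\T\,\frac{\varphi_s(V)}{\varphi_1(Z)},
\end{align}
so that
\begin{align}
\label{LogRatio}
\frac{\log\Lambda_s}{n}=\frac{\log N_\T}{n}-\frac{\log s}{2}+\frac{\|Z\|^2}{2n}-\frac{\|V\|^2}{2ns}.
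\end{align}

\begin{lemma}
\label{Outer}
For all gains and powers, $\C\subseteq\overline{\C}$.
\end{lemma}
\begin{proof}
We integrate (\ref{LogRatio}) over the event that the messages in $\T$ are recovered. See Appendix \ref{OuterProof}.
\end{proof}

\begin{theorem}
\label{Inner}
For all gains and powers, $\underline{\C}\subseteq\C$.
\end{theorem}
\begin{proof}
For Gaussian codebooks, the last two terms of (\ref{LogRatio}) cancel in the limit, and $\Lambda_s$ bounds the conditional error probability. See Appendix \ref{InnerProof}.
\end{proof}

\section{The PIMAC with strong interference}
\label{Strong}
The main theorem now follows by inspecting two constraints.

\begin{theorem}
\label{Main}
Suppose that
\begin{align}
\label{SI1}
h_{12}^2,\,h_{22}^2,\,h_{31}^2&\geq1,\\
\label{SI2}
h_{12}^2P_1+h_{22}^2P_2+P_3&\geq P_1+P_2+h_{31}^2P_3.
\end{align}
Then $\C=\overline{\C}=\underline{\C}$.
\end{theorem}
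\begin{proof}
By (\ref{SI1}), the only constraints that are not admissible are $(\T,2)$ with $\T=\{1,2\}$ and $\T=\{1,2,3\}$. For these sets $S_{\T,2}\geq S_{\T,1}$, by (\ref{SI1}) and (\ref{SI2}) respectively, so $(\T,2)$ follows from $(\T,1)$. Hence $\overline{\C}\subseteq\underline{\C}\subseteq\C\subseteq\overline{\C}$.
\end{proof}

In the rest of this section, (\ref{SI2}) is not assumed. The remaining capacity regions of \cite{CS} need no further decoding schemes, because any list of admissible constraints that implies all fourteen describes $\C$. We use one rule. If $k\notin\T$, where $\T$ may be empty, and
\begin{align}
\label{Rule}
h_{kj}^2\geq1+S_{\T,j},
\end{align}
then $1+S_{\T\cup\{k\},j}\geq(1+S_{\T,j})(1+P_k)$. Thus $(\T\cup\{k\},j)$ follows by adding $(\T,j)$ and $R_k\leq\frac12\log(1+P_k)$. Each list below is admissible and contains the latter bound for every $k$.

\subsection{A very strong link into receiver 2}
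\begin{theorem}
If (\ref{SI1}) holds and $h_{12}^2\geq1+P_3+h_{22}^2P_2$, then $\C$ is described by $\C^M(\{1,2,3\},1)$ and $\C^M(\{2,3\},2)$.
\end{theorem}
\begin{proof}
Rule (\ref{Rule}) with $k=1$, $j=2$ and $\T\subseteq\{2,3\}$ gives the four missing constraints.
\end{proof}
The roles of transmitters 1 and 2 may be exchanged.

\subsection{A very strong link into receiver 1}
\begin{theorem}
\label{VS1}
If (\ref{SI1}) holds, $h_{31}^2\geq1+P_1+P_2$, and
\begin{align}
\label{Combined}
h_{12}^2P_1+h_{22}^2P_2\geq(P_1+P_2)(1+P_3),
\end{align}
then $\C$ is described by $\C^M(\{1,2\},1)$, $\C^M(\{1,3\},2)$ and $\C^M(\{2,3\},2)$.
\end{theorem}
\begin{proof}
Rule (\ref{Rule}) with $k=3$, $j=1$ and $\T\subseteq\{1,2\}$ gives the missing constraints at receiver 1. The constraint $(\{1,2\},1)$ implies $(\{1,2\},2)$ by (\ref{SI1}), and its sum with $(\{3\},2)$ implies $(\{1,2,3\},2)$ by (\ref{Combined}).
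\end{proof}

\subsection{Very strong links into both receivers}
\begin{theorem}
If $h_{12}^2,h_{22}^2\geq1+P_3$ and $h_{31}^2\geq1+P_1+P_2$, then $\C$ is described by $\C^M(\{1,2\},1)$ and $R_3\leq\frac12\log(1+P_3)$.
\end{theorem}
\begin{proof}
The hypotheses of Theorem \ref{VS1} hold. Its other constraints follow from rule (\ref{Rule}) with $k\in\{1,2\}$, $j=2$ and $\T\subseteq\{3\}$.
\end{proof}

\section{Conclusion}
\label{Conclusion}
The capacity region of the PIMAC under (\ref{SI1}) and (\ref{SI2}) was derived from one likelihood ratio and the convexity of nearest-neighbor cells, with no appeal to a coding theorem. The three very strong interference regions of \cite{CS} then followed by arithmetic. The argument handles one interferer at a time, and it does not determine the capacity region under (\ref{SI1}) alone.

\appendices

\section{Proof of Lemma \ref{Outer}}
\label{OuterProof}
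Fix a code with error probability $\epsilon$ and an admissible constraint $(\T,j)$, and put $s=1+S_{\T,j}$. We may assume $\E X_i=0$: subtracting the means does not increase the average powers, and the receivers can add them back. Independence then gives $\E\|V\|^2\leq ns$.

We first show that $M_\T=(M_i)_{i\in\T}$ can be recovered from $Y_j$ and the messages outside $\T$, with error probability $\delta\leq2\epsilon$. If $\T$ contains no interferer, $g_j$ does this. Otherwise, let $k$ be the interferer and let $h=h_{kj}$. When $g_j$ is correct, all messages except $M_k$ are known, and so is
\begin{align}
\label{Residual}
\frac1h\Big(Y_j-\sum_{i\neq k}h_{ij}X_i\Big)=X_k+\frac Zh.
\end{align}
Decode this point to the nearest codeword of transmitter $k$, breaking ties toward the smaller index.

The nearest-neighbor rule is optimal for $X_k$ in standard Gaussian noise. The intended receiver of $M_k$ sees such an observation with independent signals added, and errs with probability at most $\epsilon$. Hence $X_k+\operatorname{sgn}(h)Z$ lies in the nearest-neighbor cell of $M_k$ with probability at least $1-\epsilon$. A nonempty cell contains its codeword and is convex, being an intersection of half-spaces. Since $|h|\geq1$, the point (\ref{Residual}) lies on the segment from $X_k$ to $X_k+\operatorname{sgn}(h)Z$, so it is then in the same cell. Adding the error probability of $g_j$ gives $\delta\leq2\epsilon$.

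Let $G$ be the event of correct recovery. With the messages outside $\T$ held fixed, $Y_j$ is a translate of $V$, so $G=\{V\in D_{M_\T}\}$ for disjoint sets $D_m\subseteq\mathbb{R}^n$. Each value $m$ of $M_\T$ has probability $1/N_\T$ and gives $V=u_m+Z$ for a fixed vector $u_m$. The density $\varphi_1(v-u_m)$ cancels the denominator of $\Lambda_s$, so the conditional mean of $\Lambda_s1_G$ is $\sum_m\int_{D_m}\varphi_s\leq1$. Therefore
\begin{align}
\E[1_G\log\Lambda_s]\leq\E[1_G\Lambda_s]\leq1.
\end{align}
Substituting (\ref{LogRatio}), and using $\E\|V\|^2\leq ns$ and $\E\|Z\|^2=n$, we get
\begin{align*}
(1-\delta)\Big(R_\T-\frac{\log s}{2}\Big)
&\leq\frac1n+\frac12-\frac{\E[\|Z\|^21_G]}{2n}\\
&=\frac1n+\frac{\E[\|Z\|^21_{G^c}]}{2n}\\
&\leq\frac1n+\frac{\sqrt{3\delta}}{2}.
\end{align*}
The last step is the Cauchy--Schwarz inequality in each coordinate, since a standard Gaussian has fourth moment $3$. Letting $n\to\infty$ and $\epsilon\to0$ proves $(\T,j)$ for every achievable triple. As $\overline{\C}$ is closed, $\C\subseteq\overline{\C}$.\hfill$\square$

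\section{Proof of Theorem \ref{Inner}}
\label{InnerProof}
Let $R\in\underline{\C}$ and $0<\theta<1$. Since $\C$ is closed, it suffices to achieve $\theta R$. Draw all codewords independently, $N_i=\lceil e^{n\theta R_i}\rceil$ of them from $\mathcal{N}(0,\theta P_iI_n)$ for transmitter $i$. Receiver $j$ selects a message triple whose noiseless output is nearest to $Y_j$.

Condition on the transmitted triple. If receiver $j$ errs, then some competing triple, which differs from it exactly on a nonempty set $\T$, is at least as near. Only sets with $R_\T>0$ occur, because a transmitter of rate zero has one message. Fix such a pair $(\T,j)$ and put $S=S_{\T,j}$ and $s=1+\theta S$. The constraint $(\T,j)$ forces $S>0$.

There are fewer than $N_\T$ competitors. For each of them, the transmitters in $\T$ contribute a vector $U\sim\mathcal{N}(0,\theta SI_n)$ to the noiseless output, and $U$ is independent of $(V,Z)$. The competitor is at least as near exactly when $\varphi_1(V-U)\geq\varphi_1(Z)$. Gaussian variances add under convolution, so
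\begin{align}
\E[\varphi_1(V-U)\mid V,Z]=\varphi_s(V).
\end{align}
Markov's inequality and the union bound, applied given $(V,Z)$, show that an error of this type has probability at most $\E\min\{1,\Lambda_s\}$.

Here $V\sim\mathcal{N}(0,sI_n)$. By (\ref{LogRatio}) and the law of large numbers, $\frac1n\log\Lambda_s$ converges in probability to
\begin{align*}
\theta R_\T-\frac{\log s}{2}\leq\frac{\theta\log(1+S)-\log(1+\theta S)}{2}<0,
\end{align*}
where the last step is the strict concavity of the logarithm. Thus $\E\min\{1,\Lambda_s\}\to0$ for each of the at most fourteen pairs $(\T,j)$.

Finally, let transmitter $i$ send $0$ in place of any codeword of energy above $nP_i$, with the decoders unchanged. Since $\theta<1$, such a codeword is selected with vanishing probability. The error probability of the two receivers together, averaged over the codebooks, therefore tends to zero. For each $n$, some choice of codebooks does at least as well as this average, so $\theta R$ is achievable.\hfill$\square$

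\end{document}
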